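# A Short Proof of the Regret Lower Bound for Bandits with Costly Reward Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When feedback comes from a human annotator or an expensive test, a learner must decide which rewards are worth seeing. How much regret does this force? Tucker et al. [2023] show that a price of $c$ per observation forces $\Omega(c^{1/3}T^{2/3})$ regret over $T$ steps. We give a proof that uses only the inequalities $(x+y)/2\ge\sqrt{xy}$ and $(1-x)^n\ge 1-nx$. It compares three bandit instances one history at a time, and needs no divergence, testing inequality or concentration bound. It applies to all adaptive randomized algorithms, and improves both the constant and the parameter range of the original. The same idea also yields the known $\Omega((ck)^{1/3}T^{2/3})$ and $\Omega(\sqrt{kT})$ bounds for $k$ arms.

## 1 INTRODUCTION

In Bandits with Costly Reward Observations (BwCRO), an agent collects the reward of every arm that it plays, but sees that reward only if it buys a label. The main theorem of Tucker et al. [2023, Theorem 3] states that every algorithm has worst-case regret $\Omega(c^{1/3}T^{2/3})$. They also give algorithms that attain this rate. Our subject is the lower bound.

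Such bounds are usually proved by showing that two instances with different best arms are hard to tell apart. This takes some machinery, because a lucky run of labels can favor one instance strongly, so the two are close only on average.

We instead compare a base instance with the *mixture of two opposite perturbations* of it. A label that counts against one perturbation counts in favor of the other. As a result, every history with few labels is nearly as likely under the mixture as under the base instance, whatever the labels say. We then add a safe arm that is optimal in the base instance and suboptimal in both perturbations. The theorem follows by adding up the regrets.

Section 3 defines the setting, and Section 4 contains the whole proof. Section 5 gives two extensions that go beyond the original bound.

## 2 RELATED WORK

**Paying for observations.** Krueger et al. [2016] study this setting as active bandits, and place it in the class of partial monitoring problems with regret $\Theta(T^{2/3})$. Seldin et al. [2014] prove an $\Omega((ck)^{1/3}T^{2/3})$ bound for an adversarial version in which the rewards of any arms can be bought. Without observation costs, the $\Omega(\sqrt{kT})$ bound is due to Auer et al. [2002]. All rates in this paper are therefore known, and our contribution is the proof.

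**Existing proofs.** Tucker et al. [2023] adapt the argument in Slivkins [2019]. They find a rarely played arm by counting and Markov's inequality, and then change instance using KL divergence. The shortest earlier route that we know is the two-instance argument in the style of Lattimore and Szepesvári [2020, Chapters 14, 15 and 37]. It avoids the counting, but still needs four steps:

1. an estimate of the KL divergence between two coins,
2. the divergence decomposition for adaptively chosen observations,
3. the Pinsker or Bretagnolle–Huber inequality, and
4. an optimization or case split over the expected number of labels.

Our proof uses none of these. It keeps only the product formula for the probability of a history, which is the starting point for proving step 2.

**Sources of the ingredients.** The closest construction is that of Mannor and Tsitsiklis [2004], who use an arm of intermediate mean and pair opposite factors in a likelihood ratio. They need a concentration event to control the unpaired factors. The recent change-of-measure argument of Ji et al. [2026] also needs a tail bound. Pairing factors across two instances leaves none unpaired, and so removes this step.

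Averaging two opposite perturbations is a classical device, used to lower bound the Gaussian measure of a shifted symmetric set [see Li and Shao, 2001]. The geometric mean of two likelihoods is the summand of the Hellinger affinity [see Tsybakov, 2009, Chapter 2]. Cancelling an information term against the cost paid in a base instance also appears in work on switching costs [Gan, 2026]. We are not aware of an earlier proof that combines these ideas as in Section 4.

## 3 PROBLEM SETTING

An instance consists of $k$ coins with means $\mu_1,\dots,\mu_k$. At each step $t\in[1..T]$, the algorithm picks an arm $a_t$ and decides whether to buy a label, using its past observations and its own randomness. The reward $r_t\in\{0,1\}$ is a fresh flip of coin $a_t$, and is revealed only if the label was bought. Let $N$ be the number of labels bought, which is a random variable. The regret is

$$R=\mathbb{E}\left[\sum_{t=1}^T\Big(\max_a\mu_a-\mu_{a_t}\Big)+cN\right].$$

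A *history* $h$ lists the arms played, the labeling decisions and the revealed rewards over all $T$ steps. There are finitely many histories. Multiplying conditional probabilities step by step gives

$$\Pr(h)=\pi(h)\prod_{t\text{ labeled in }h}\mu_{a_t}^{\,r_t}(1-\mu_{a_t})^{1-r_t},\tag{1}$$

where $0^0=1$ and $\pi(h)$ is the product of the conditional probabilities of the algorithm's decisions. Since the algorithm sees only the history, $\pi(h)$ is the same in every instance. We write $\Pr_j$, $\mathbb{E}_j$ and $R_j$ for probability, expectation and regret in instance $j$.

## 4 PROOF OF THE LOWER BOUND

Fix $\epsilon\in(0,1]$. Call arms 1 and 2 *risky* and all other arms *safe*, and consider three instances with the following means.

| Instance | Arm 1 | Arm 2 | Each safe arm |
|:-:|:-:|:-:|:-:|
| $0$ | $1/2$ | $1/2$ | $1/2+\epsilon/4$ |
| $+$ | $(1+\epsilon)/2$ | $(1-\epsilon)/2$ | $1/2+\epsilon/4$ |
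| $-$ | $(1-\epsilon)/2$ | $(1+\epsilon)/2$ | $1/2+\epsilon/4$ |

A risky play loses $\epsilon/4$ in instance $0$, while a safe play loses $\epsilon/4$ in both other instances. We first compare the probabilities that the three instances give to a single history.

**Lemma 1** (Mixture Bound)**.** *For every algorithm and every history $h$, with $N(h)$ labels,*

$$\frac{\Pr_+(h)+\Pr_-(h)}{2}\;\ge\;\sqrt{\Pr\nolimits_+(h)\Pr\nolimits_-(h)}\;\ge\;\big(1-\epsilon^2N(h)\big)\Pr\nolimits_0(h).$$

*Proof.* The first inequality is $(x+y)/2\ge\sqrt{xy}$. For the second, compare the factors in (1). The factor $\pi(h)$ and the factors from safe arms agree in all three instances. A label on a risky arm contributes $1/2$ in instance $0$. Whatever its value, it contributes $(1+\epsilon)/2$ in one of the instances $\pm$ and $(1-\epsilon)/2$ in the other. So if $h$ has $M$ labels on risky arms, then

$$\begin{aligned}
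\sqrt{\Pr\nolimits_+(h)\Pr\nolimits_-(h)}&=(1-\epsilon^2)^{M/2}\Pr\nolimits_0(h)\\
&\ge(1-\epsilon^2)^{N(h)}\Pr\nolimits_0(h)&&\text{since }M/2\le N(h)\\
&\ge\big(1-\epsilon^2N(h)\big)\Pr\nolimits_0(h)&&\text{since }(1-x)^n\ge1-nx\text{ on }[0,1].
\end{aligned}$$

□

**Theorem 1** (Regret Lower Bound)**.** *Let $k\ge3$, $T\ge1$ and $c>0$. For every algorithm there is an instance with*

$$R\ge\tfrac18\min\big\{c^{1/3}T^{2/3},\,T\big\}.$$

*Proof.* The idea is that instance $0$ forces the algorithm to play safe with few labels, and Lemma 1 carries this behavior over to the instances where playing safe is a mistake. Take $\epsilon=\min\{\sqrt[3]{c/T},1\}$, and let $S$ be the number of safe plays.

**What is the regret in instance $0$?** Each of the $T-S$ risky plays loses $\epsilon/4$, so

$$R_0=\frac{\epsilon}{4}\big(T-\mathbb{E}_0[S]\big)+c\,\mathbb{E}_0[N].\tag{2}$$

**What is the regret in the other two instances?** Counting only the losses from safe plays,

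$$\begin{aligned}
\frac{R_++R_-}{2}&\ge\frac{\epsilon}{4}\sum_hS(h)\,\frac{\Pr_+(h)+\Pr_-(h)}{2}\\
&\ge\frac{\epsilon}{4}\,\mathbb{E}_0\big[S\,(1-\epsilon^2N)\big]&&\text{by Lemma 1}\\
&\ge\frac{\epsilon}{4}\,\mathbb{E}_0[S]-c\,\mathbb{E}_0[N]&&\text{since }\epsilon^3S\le\epsilon^3T\le c\\
&=\frac{\epsilon T}{4}-R_0&&\text{by (2).}
\end{aligned}$$

**Conclusion.** We have $R_0+(R_++R_-)/2\ge\epsilon T/4$, so one of the three regrets is at least $\epsilon T/8$. □

Theorem 1 contains the original bound, including its constant. The explicit form derived by Tucker et al. [2023, Appendix A.2] is

$$\left(\frac{k-6}{6k}-\frac{(k-6)^2}{16k^2}\right)c^{1/3}T^{2/3},$$

under the condition $\sqrt[3]{c/T}\le1/2$. That coefficient is positive only for $k\ge7$, and it is always below $5/48<1/8$. The minimum with $T$ in Theorem 1 matters only when $c>T$. It cannot be dropped, since an algorithm that buys no labels has regret at most $T$.

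## 5 EXTENSIONS

### 5.1 TWO ARMS

For $k=2$, delete the safe arms from the table. Lemma 1 and its proof are unchanged. Unequal weights on the two perturbations now do the job of the safe arm. This step is a linear form of Le Cam's bound on testing error by Hellinger affinity, and we prove it directly.

**Theorem 2** (Two Arms)**.** *Let $k=2$, $T\ge1$ and $c>0$. For every algorithm there is an instance with $R\ge\frac15\min\{c^{1/3}T^{2/3},T\}$.*

*Proof.* Take $\epsilon$ as in Theorem 1 and fix a step $t$. Since $4x+y\ge4\sqrt{xy}$, Lemma 1 shows that both $4\Pr_+(h)+\Pr_-(h)$ and $\Pr_+(h)+4\Pr_-(h)$ are at least $4(1-\epsilon^2N(h))\Pr_0(h)$. Sum the first bound over histories with $a_t=2$ and the second over histories with $a_t=1$, to get

$$2+3\Pr\nolimits_+(a_t=2)+3\Pr\nolimits_-(a_t=1)\ge4-4\epsilon^2\,\mathbb{E}_0[N].$$

Arm 2 loses $\epsilon$ in instance $+$, and arm 1 loses $\epsilon$ in instance $-$. Multiplying by $\epsilon$ and summing over $t$,

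$$\begin{aligned}
3R_++3R_-&\ge2\epsilon T-4\epsilon^3T\,\mathbb{E}_0[N]\\
&\ge2\epsilon T-4R_0&&\text{since }\epsilon^3T\le c\text{ and }R_0=c\,\mathbb{E}_0[N].
\end{aligned}$$

Hence $3R_++3R_-+4R_0\ge2\epsilon T$, and one of the three regrets is at least $\epsilon T/5$. □

### 5.2 IMPACT OF THE NUMBER OF ARMS

To make the bound grow with $k\ge3$, arrange $m=k-1$ risky arms in a cycle and keep one safe arm with mean $1/2+\epsilon/4$. In instance $0$, every risky arm has mean $1/2$. In instance $j\in[1..m]$, arm $j$ has mean $(1+\epsilon)/2$, the next arm in the cycle has mean $(1-\epsilon)/2$, and the other risky arms have mean $1/2$. For $k=3$ these are the instances of Section 4.

**Lemma 2** (Cyclic Mixture Bound)**.** *If $0<\epsilon\le1/2$, then for every algorithm and every history $h$,*

$$\frac1m\sum_{j=1}^m\Pr\nolimits_j(h)\ge\left(1-\frac{2\epsilon^2N(h)}{k}\right)\Pr\nolimits_0(h).$$

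*Proof.* We may assume that $\Pr_0(h)>0$, so that the ratios $L_j=\Pr_j(h)/\Pr_0(h)$ are defined and positive. Each risky arm is raised in exactly one instance and lowered in exactly one other. By (1), $\prod_jL_j=(1-\epsilon^2)^M$, where $M\le N(h)$ counts the labels on risky arms. Therefore

$$\begin{aligned}
\frac1m\sum_{j=1}^mL_j&\ge1+\frac Mm\ln(1-\epsilon^2)&&\text{since }L_j\ge1+\ln L_j\\
&\ge1-\frac Mm\cdot\frac{\epsilon^2}{1-\epsilon^2}&&\text{since }\ln x\ge1-1/x\\
&\ge1-\frac{2\epsilon^2N(h)}{k}&&\text{since }m\ge2k/3\text{ and }1-\epsilon^2\ge3/4.
\end{aligned}$$

□

**Theorem 3** (Dependence on $k$)**.** *Let $k\ge3$, $T\ge1$ and $c\ge0$. For every algorithm there is an instance with*

$$R\ge\tfrac1{32}\min\Big\{\max\big\{(ck)^{1/3}T^{2/3},\sqrt{kT}\big\},\;T\Big\}.$$

*Proof.* Equation (2) still holds, and a safe play loses $\epsilon/4$ in every instance $j\ge1$. Lemma 2 and $S\le T$ give

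$$\frac1m\sum_{j=1}^mR_j\ge\frac\epsilon4\,\mathbb{E}_0[S]-\frac{\epsilon^3T}{2k}\,\mathbb{E}_0[N].$$

Adding (2), we obtain

$$2\max_{0\le j\le m}R_j\ge\frac{\epsilon T}{4}+\left(c-\frac{\epsilon^3T}{2k}\right)\mathbb{E}_0[N].\tag{3}$$

**Cost of labels.** If $c>0$, take $\epsilon=\min\{\sqrt[3]{ck/T},1/2\}$. The last term of (3) is nonnegative, so some instance has regret at least $\epsilon T/8\ge\frac1{16}\min\{(ck)^{1/3}T^{2/3},T\}$.

**Supply of labels.** For any $c\ge0$, take $\epsilon=\frac12\min\{\sqrt{k/T},1\}$. Since $N\le T$ and $\epsilon^2T/k\le1/4$, the last term of (3) is at least $-\epsilon T/8$. So some instance has regret at least $\epsilon T/16=\frac1{32}\min\{\sqrt{kT},T\}$.

**Conclusion.** The larger of these two bounds gives the claim. □

## 6 CONCLUSION

The BwCRO lower bound follows from the identity $(1+\epsilon)(1-\epsilon)=1-\epsilon^2$, applied once per label. Each label can reduce the regret from safe plays in the perturbed instances by at most $\epsilon^3T/4$, and it costs $c$ in the base instance. At $\epsilon=\sqrt[3]{c/T}$ labels do not pay for themselves, which leaves regret of order $c^{1/3}T^{2/3}$.
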